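\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\LARS}{\textit{LARS}}
\newcommand{\LD}{\textit{LARS}_{\textit{D}}}
\newcommand{\LDSR}{\textit{LDSR}}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\IP}{\mathrm{IP}}

\begin{document}
\title{A Formal Separation between Unique Answer Streams and Stratified Negation in Stream Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Rule languages for streams secure a single result in two ways: \LDSR{} requires stratified negation, whereas $\LD$ admits every \LARS{} program that has exactly one answer stream. The paper proves that uniqueness is strictly more expressive than stratification, even if the data are ordered and stratified rules may read the future. We give one $\LD$ program whose output over $N$ ordered constants cannot be computed by any fixed normal \LARS{} program that is stratified, is read under the well-founded semantics, or has no odd loops, unless that program is given $2^{\Omega(N)}$ constants. Repeated forward and backward passes of \LDSR{} also need exponential resources. The results concern \LARS{} with time-based windows, where time variables are not arguments of predicates. They use no complexity assumption, although the same separation over ordered databases would imply $\mathrm{P}\neq\mathrm{UP}\cap\mathrm{coUP}$.
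\end{abstract}

\section{Introduction}

Stream Reasoning~\cite{survey} studies how to draw conclusions from data that keep arriving. Two of its rule-based languages are \LARS{} Programs~\cite{lars} and \LDSR{}, the language of the system I-DLV-sr~\cite{idlvsr}. Applications usually expect one result per time point. \LDSR{} guarantees this by stratifying negation, as do the \LARS{} engine Laser~\cite{laser} and recent work on compiling \LARS{} into Temporal Datalog~\cite{mant}. The alternative is to admit all programs that have exactly one answer stream. Leone, Manna, Morelli and Perri~\cite{source} call this class $\LD$.

They show that $\LD$ and \LDSR{} are incomparable, translate fragments of each into the other, and leave open how far these fragments can be enlarged. Their untranslatable $\LD$ program reads a future time point, and all their translatable fragments of $\LD$ are stratified. This raises a question that does not depend on the direction of time: \emph{can every program with a unique answer stream be rewritten with stratified negation?}

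Over a fixed set of constants, \LARS{} with time-based windows recognizes only regular languages~\cite{lars}, and automata are easily written as stratified rules. So the question is whether one translation works for all sets of constants. For databases, definitions by a unique solution are known to exceed fixpoint logic when no order is available~\cite{kolaitis,dhk}. Practical systems do order their constants. Stratified Datalog then captures polynomial time~\cite{dantsin}, while queries defined by a unique stable model lie in $\mathrm{UP}\cap\mathrm{coUP}$. A separation over ordered databases would therefore prove $\mathrm{P}\neq\mathrm{UP}\cap\mathrm{coUP}$.

We show that over streams the answer is negative, with order and without any complexity assumption. As in~\cite{source}, windows are time-based and time variables are not arguments of predicates. The separating program never reads the future. The competing program may read the future, use arbitrary background relations and subexponentially many extra constants, and be given any amount of idle time. The lower bound covers stratified normal programs, the well-founded semantics, and normal programs without odd loops. A similar bound holds for repeated passes of \LDSR{}. We know of no earlier separation of unique stable models from the well-founded semantics on finite ordered streams.

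The proof builds on several known ideas. Its basic component is the three-party process without causal order of Ara\'ujo, Feix, Baumeler and Wolf~\cite{bw}. Abbott, Mhalla and Pocreau~\cite{amp} iterate it to obtain a function that needs $4^h$ sequential queries but only $3^h$ queries without causal order; we use a minor variant of their function. Gaps of this kind transfer to two-party communication~\cite{gpw,cklm}, and such transfers have been used for unambiguous automata~\cite{gky}. Cutting the stream into a prefix and a suffix, however, yields at most a quadratic gap~\cite{auy}. We instead let the parties own alternating segments, as in lower bounds for oblivious branching programs~\cite{am}.

Two steps are new. First, we lay out the iterated process in time so that its unique solution needs only $O(h)$ bits per time point; this turns the polynomial gap into an exponential one. Second, we compute well-founded models with communication almost linear in the number of segments.

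\section{Preliminaries}

We follow~\cite{source}, except that the finite set $\mathcal C$ of constants may vary. Predicates are \emph{intensional} or \emph{extensional}, and the extensional ones are \emph{background} or \emph{input} predicates. The arguments of an atom are constants or data variables. \emph{Time variables} form a separate sort and are never arguments of atoms. A \emph{stream} $\langle S_0,\dots,S_n\rangle$ is a sequence of sets of ground atoms, and $[0,n]$ is its \emph{timeline}. An \emph{input stream} $I$ contains only input atoms, and $B$ denotes a set of background atoms. Built-in relations on constants are treated as part of $B$.

\subsection{\LARS{} syntax and semantics}

A \emph{time term} $\tau$ is a natural number or $T+d$, with $T$ a time variable and $d\in\mathbb Z$. With $a$ an atom and $m\in\mathbb N$, formulas are given by
\[
\alpha::= a\mid\top\mid\tau=\tau\mid\tau<\tau\mid\neg\alpha\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid\Diamond\alpha\mid\Box\alpha\mid @_\tau\alpha\mid\boxplus^m\alpha\mid\triangleright\alpha ,
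\]
and $\alpha\rightarrow\beta$ abbreviates $\neg\alpha\vee\beta$. A ground formula is evaluated in a stream at a point $i$ of an interval $J\subseteq[0,n]$. An atom holds if it is in $S_i\cup B$. The operators $\Diamond$ and $\Box$ quantify over $J$, and $@_j\alpha$ holds if $j\in J$ and $\alpha$ holds at $j$. The window $\boxplus^m$ replaces $J$ by $J\cap[i-m,i]$, and $\triangleright$ replaces $J$ by $[0,n]$.

A program is a finite set of rules $\alpha\leftarrow\beta_1,\dots,\beta_m$. It is grounded over $\mathcal C$ and $[0,n]$, and its rules are evaluated at an \emph{evaluation time} $t$ with $J=[0,n]$. An \emph{interpretation} adds intensional atoms to $I$; we identify it with the set $\Delta$ of added pairs $(a,i)$. It is an \emph{answer stream} if it is a minimal model of the ground rules whose bodies hold in $\Delta$. A program belongs to $\LD$ if it has exactly one answer stream for all $\mathcal C$, $B$, $I$ and $t$.

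A formula is \emph{positive} if each intensional atom in it occurs under an even number of negations, and \emph{negative} if each occurs under an odd number. A program is \emph{normal} if every head is $a$ or $@_Ta$ and every body formula is positive or negative. Bodies may thus nest all operators and use several time variables. The ground heads $a$ and $@_ia$ stand for $(a,t)$ and $(a,i)$.

The \emph{dependency graph} of a normal program has an arc from each intensional body predicate to the head predicate, signed like the formula in which it occurs. The program is \emph{stratified} if no cycle has a negative arc. An \emph{odd loop} is a cycle with an odd number of negative arcs.

For a normal program, call $X$ \emph{$\Delta$-closed} if it contains the head of each ground rule whose positive body formulas hold in $X$ and whose negative ones hold in $\Delta$. Positive formulas are monotone and negative ones are antitone. Hence there is a least $\Delta$-closed set $\Gamma(\Delta)$, and $\Gamma$ is antitone. A set $X\subseteq\Delta$ is $\Delta$-closed exactly if it satisfies the rules whose bodies hold in $\Delta$. So the answer streams are the fixpoints of $\Gamma$.

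Let $W$ be the least fixpoint of $\Gamma^2$. The \emph{well-founded model} makes the pairs in $W$ true, those outside $\Gamma(W)$ false, and the rest undefined. For ordinary ground programs this is the usual notion~\cite{vrs,vg}. For a stratified program $W=\Gamma(W)$, so $W$ is its only answer stream.

\subsection{\LDSR{} syntax and semantics}

An \LDSR{} program~\cite{idlvsr,source} is a stratified set of rules whose bodies may contain aggregates and possibly negated atoms of the forms
\[
a\ \mathbf{at\ least}\ c\ \mathbf{in}\ D,\qquad a\ \mathbf{always\ in}\ D,\qquad a\ \mathbf{count}\ c\ \mathbf{in}\ D .
\]
At time $i$ these inspect the time points $i-d$ for $d$ in the finite set $D\subset\mathbb N$. Each time point receives a \emph{streaming model}. Later time points see only its \emph{permanent part}, which omits the atoms derived solely by rules marked $\mathbf{\#temp}$.

A program has \emph{look-back} $m\ge1$ if all its sets $D$ lie in $[0,m]$. Our lower bound uses only one property of the semantics. The streaming model at $i$ and its permanent part are determined by $i$, $B$, $I_i$ and the permanent parts at the $m$ preceding time points.

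A \emph{replay} is a finite sequence of \LDSR{} programs, called \emph{passes}, each run from $0$ to $n$ or from $n$ to $0$. The first pass reads $I$. Each later pass reads the streaming models of the previous one.

\subsection{Communication protocols}

We write $D^{dt}$ for deterministic decision tree depth and $D^{cc}$ for deterministic communication complexity between two parties, Alice and Bob. For $x,y\in\{0,1\}^N$, let $\IP(x,y)=\sum_jx[j]y[j]\bmod2$. For $F:\{0,1\}^M\to\{0,1\}$, the problem $F\circ\IP$ gives $x_1,\dots,x_M\in\{0,1\}^N$ to Alice and $y_1,\dots,y_M\in\{0,1\}^N$ to Bob, and asks for $F(\IP(x_1,y_1),\dots,\IP(x_M,y_M))$.

We use a theorem of Chattopadhyay, Kouck\'y, Loff and Mukhopadhyay~\cite[Theorem~1.1]{cklm}. There is $c_0>0$ such that, for all sufficiently large $N$, all $M\le2^{N/200}$ and all $F$,
\begin{equation}\label{eq:lift}
D^{cc}(F\circ\IP)\ \ge\ c_0\,N\,D^{dt}(F).
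\end{equation}

\section{Framework}

The weakest comparison in~\cite{source}, the \emph{atomic} one, allows auxiliary predicates and compares outputs at the evaluation time only. We weaken it further by comparing a single atom $\pr{yes}$ and by giving the translation extra resources.

A \emph{query} is a family of functions $q_N$, $N\ge1$, from nonempty words over the alphabet $\{0,1\}^N$ to $\{0,1\}$. We identify a letter $\sigma$ with the set $\{\pr{in}(j)\mid\sigma[j]=1\}$, so that words are input streams. The order on constants is given by
\[
B_N=\{\pr{dom}(i)\mid1\le i\le N\}\cup\{\pr{lt}(i,j)\mid1\le i<j\le N\}.
\]

\begin{definition}
A \emph{setting} for $N$ consists of a finite set $\mathcal C$ containing $1,\dots,N$ and the constants of the program, an arbitrary background set $B$, and a number $\delta\ge0$. A word is presented with $\delta$ empty time points after each letter, and the evaluation time $t$ is the last time point.
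\end{definition}

A normal program \emph{computes} $q_N$ in a setting \emph{under the well-founded semantics} if $(\pr{yes},t)$ is true in the well-founded model exactly for the words of value $1$. The model need not be total. The program computes $q_N$ \emph{under the answer stream semantics} if, for every word, answer streams exist and each contains $(\pr{yes},t)$ exactly when the value is $1$. A replay computes $q_N$ if the streaming model of its last pass at $t$ contains $\pr{yes}$ exactly when the value is $1$.

We now define the separating query. Three functions $g_0,g_1,g_2:\{0,1\}\to\{0,1\}$ amount to six bits. With indices modulo $3$, let
\[
f(g_0,g_1,g_2)=\bigvee_{j=0}^{2}\bigl(\neg g_{j+1}(0)\wedge g_{j+2}(0)\wedge g_j(1)\bigr).
\]
View the words $v\in\{0,1,2\}^d$, $d\le h$, as the nodes of a ternary tree of height $h$. An \emph{address} for a node of depth $d$ is a word $b\in\{0,1\}^d$. Given a bit $z_{\ell,b}$ for each leaf $\ell$ and each of its addresses, put $\val(\ell,b)=z_{\ell,b}$. For an internal node $v$, put
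\[
\val(v,b)=f(g_0,g_1,g_2),\qquad\text{where } g_j(x)=\val(vj,bx).
\]
Let $F_h(z)$ be the value of the root at the empty address. It has $6^h$ variables.

\begin{definition}\label{def:q}
Let $h=\lfloor N/600\rfloor$. If $h\ge1$ and a word has length $2\cdot6^h$, index its letters $\sigma_{\ell,p,b}$ by the triples $(\ell,p,b)\in\{0,1,2\}^h\times\{0,1\}\times\{0,1\}^h$ in lexicographic order. The value of $q_N$ on this word is $F_h(z)$, where $z_{\ell,b}=\IP(\sigma_{\ell,0,b},\sigma_{\ell,1,b})$. In all other cases the value is $0$.
\end{definition}

\begin{theorem}\label{thm:main}
Consider \LARS{} with time-based windows and without time variables as arguments of atoms. There is a normal program $P\in\LD$ that, for every $N$, computes $q_N$ under the answer stream semantics in the setting $(\{1,\dots,N\},B_N,0)$. In contrast:
\begin{enumerate}
\item[(i)] For every normal program $Q$ there is $\varepsilon>0$ such that, for all large $N$, each setting in which $Q$ computes $q_N$ under the well-founded semantics has $|\mathcal C|\ge2^{\varepsilon N}$.
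\item[(ii)] The same holds under the answer stream semantics for every normal program $Q$ without odd loops.
\item[(iii)] There is $\varepsilon>0$ such that, for all large $N$, each replay that computes $q_N$ in some setting, with $R$ passes, look-back $m$ and $A$ ground atoms, has $R\,m\,A\ge2^{\varepsilon N}$. The replay may depend on $N$.
\end{enumerate}
\end{theorem}

Stratified normal programs belong to $\LD$ and fall under both (i) and (ii). This answers the question of the introduction.

\begin{corollary}
No stratified normal program agrees with $P$ on $\pr{yes}$ at the evaluation time for all $N$ and all input streams, even if it may use arbitrary built-in relations on the constants. Thus, for translations that do not depend on the set of constants, $\LD$ is strictly more expressive than stratified normal \LARS{}, under each of the atomic, bound and full profiles of~\cite{source}.
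\end{corollary}

\begin{table}[t]
\centering
\caption{Resources for computing $q_N$. The \LARS{} programs are fixed and normal.}\label{tab}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Formalism & Resource & Amount\\
\midrule
$\LD$ & constants & $N$\\
stratified or well-founded \LARS{} & constants & $2^{\Omega(N)}$\\
\LARS{} without odd loops & constants & $2^{\Omega(N)}$\\
\LDSR{} replays & $R\,m\,A$ & $2^{\Theta(N)}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} summarizes the bounds. The query is computable in polynomial time, so the restriction on time variables is needed: if time points could be arguments, the stream would be an ordinary ordered database, on which stratified rules express $q_N$.

Theorem~\ref{thm:main} follows from four propositions. We state them with the ideas behind them. The constructions are in Appendix~\ref{app:trans} and the proofs are in Appendix~\ref{app:proofs}.

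\subsection{The query in $\LD$}

\begin{proposition}\label{prop:P}
There is a normal program $P\in\LD$, without constants, whose rules read only the time point of their head and the preceding one, and which has the following property. For background $B_N$ and all $I$ and $t$ over the constants $1,\dots,N$, its answer stream contains $(\pr{yes},t)$ exactly if $q_N(I_0\cdots I_t)=1$.
\end{proposition}

The idea is that $f$ can be obtained from the circular equations
\[
Y[j]=g_j\bigl(\neg Y[j+1]\wedge Y[j+2]\bigr),\qquad j=0,1,2.
\]
They always have exactly one solution, and they evaluate each $g_j$ only once. Applied at every node of the tree, they evaluate each node at a single address. The program guesses all the solutions $Y$. A time point needs to hold only those of the $h$ ancestors of its leaf, and odd loops reject the wrong guesses. The guess at a time point is a \emph{label} of $4N$ bits.

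A single \LDSR{} pass can keep one atom per label and record which labels are still possible. This gives the upper bound in the last row of Table~\ref{tab}.

\subsection{\LARS{} to protocols}

Split a word of length $2\cdot6^h$ into $k=2\cdot3^h$ \emph{segments}, one for each pair $(\ell,p)$. Give those with $p=0$ to Alice and the others to Bob. Computing $q_N$ is then the problem $F_h\circ\IP$.

\begin{proposition}\label{prop:hard}
For all large $N$ and $h=\lfloor N/600\rfloor$, we have $D^{cc}(F_h\circ\IP)\ge4^h$.
\end{proposition}

So exponentially many bits are needed per segment. The next two propositions show that the well-founded semantics can be evaluated with far fewer.

\begin{definition}
A \emph{local program of width $w$} is an ordinary ground normal program whose atoms are placed at time points, at most $w$ at each, such that a rule with its head at $i$ has all its body atoms at $i-1$, $i$ or $i+1$. The number of rules is not restricted.
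\end{definition}

\begin{proposition}\label{prop:local}
For every normal \LARS{} program $Q$ there is $c$ such that, for all $\mathcal C$ with $|\mathcal C|\ge2$ and all $B$, $n$, $t$ and $I$, there is a local program $\Pi$ of width $|\mathcal C|^c$ with these properties:
\begin{enumerate}
\item[(a)] The atoms of $\Pi$ do not depend on $I$, and each intensional pair $(a,i)$ is an atom at $i$.
\item[(b)] The rules with heads at $i$ depend on $I$ only through $I_i$.
\item[(c)] The well-founded models of $\Pi$ and $Q$ agree on all pairs $(a,i)$.
\end{enumerate}
\end{proposition}

Once its data variables are instantiated, a rule body is a regular property of the timeline. Local rules can run an automaton for it from both ends.

\begin{proposition}\label{prop:wf}
Let the timeline be divided into $k\ge2$ intervals, called segments, owned alternately by Alice and Bob. Let $\Pi$ be a local program of width $w\ge2$ whose atoms are known to both, and let each party know the rules with heads in its own segments. With $O(kw^2\log^2(kw))$ bits of deterministic communication, each party learns the well-founded model on its own segments.
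\end{proposition}

The usual evaluation may search the whole timeline for an unfounded set about $kw$ times. Its cost is quadratic in $k$, which would give no lower bound because $k^2>4^h$. Our protocol searches short intervals first. A long interval is then searched again only after a proportionally long stretch of the timeline has changed. Chatterjee and Henzinger~\cite{ch} charge searches to deletions in a related way for B\"uchi games.

\section{Conclusion}

Requiring a unique answer stream and requiring stratification lead to languages of different expressive power, and order on the data does not close the gap. The fragments of~\cite{source} therefore cannot be enlarged to all of $\LD$, uniformly in the constants, by giving \LDSR{} access to the future or polynomially many passes. Nor does it help to take well-founded normal \LARS{} as the target. Every normal program equivalent to $P$ must contain an odd loop, although $P$ is never inconsistent.

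The results do not cover other kinds of windows. We also leave open whether the well-founded semantics is more expressive than stratification on ordered streams, and whether some decidable class of $\LD$ programs expresses all of $\LD$.

\begin{thebibliography}{99}
\bibitem{survey} Dell'Aglio, D., Della Valle, E., van Harmelen, F., Bernstein, A.: Stream reasoning: A survey and outlook. Data Sci. \textbf{1}(1-2) (2017) 59--83
\bibitem{lars} Beck, H., Dao-Tran, M., Eiter, T.: LARS: A logic-based framework for analytic reasoning over streams. Artif. Intell. \textbf{261} (2018) 16--70
\bibitem{idlvsr} Calimeri, F., Manna, M., Mastria, E., Morelli, M.C., Perri, S., Zangari, J.: I-DLV-sr: A stream reasoning system based on I-DLV. TPLP \textbf{21}(5) (2021) 610--628
\bibitem{laser} Bazoobandi, H.R., Beck, H., Urbani, J.: Expressive stream reasoning with Laser. In: ISWC (2017) 87--103
\bibitem{mant} Mantenoglou, P.: Efficient Temporal Datalog materialisation for composite event recognition. arXiv:2605.02488 (2026)
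\bibitem{source} Leone, N., Manna, M., Morelli, M.C., Perri, S.: A formal comparison between Datalog-based languages for stream reasoning (extended version). arXiv:2208.12726 (2022)
\bibitem{kolaitis} Kolaitis, P.G.: Implicit definability on finite structures and unambiguous computations. In: LICS (1990)
\bibitem{dhk} Dawar, A., Hella, L., Kolaitis, P.G.: Implicit definability and infinitary logic in finite model theory. In: ICALP (1995)
\bibitem{dantsin} Dantsin, E., Eiter, T., Gottlob, G., Voronkov, A.: Complexity and expressive power of logic programming. ACM Comput. Surv. \textbf{33}(3) (2001) 374--425
\bibitem{bw} Baumeler, \"A., Wolf, S.: The space of logically consistent classical processes without causal order. New J. Phys. \textbf{18} (2016) 013036
\bibitem{amp} Abbott, A.A., Mhalla, M., Pocreau, P.: Classical and quantum query complexity of Boolean functions under indefinite causal order. arXiv:2506.05187 (2025)
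\bibitem{gpw} G\"o\"os, M., Pitassi, T., Watson, T.: Deterministic communication vs.\ partition number. SIAM J. Comput. \textbf{47}(6) (2018) 2435--2450
\bibitem{cklm} Chattopadhyay, A., Kouck\'y, M., Loff, B., Mukhopadhyay, S.: Simulation theorems via pseudo-random properties. Comput. Complex. \textbf{28} (2019) 617--659. Numbering as in arXiv:1704.06807
\bibitem{gky} G\"o\"os, M., Kiefer, S., Yuan, W.: Lower bounds for unambiguous automata via communication complexity. In: ICALP (2022)
\bibitem{auy} Aho, A.V., Ullman, J.D., Yannakakis, M.: On notions of information transfer in VLSI circuits. In: STOC (1983) 133--139
\bibitem{am} Alon, N., Maass, W.: Meanders and their applications in lower bounds arguments. J. Comput. Syst. Sci. \textbf{37}(2) (1988) 118--129
\bibitem{vrs} Van Gelder, A., Ross, K.A., Schlipf, J.S.: The well-founded semantics for general logic programs. J. ACM \textbf{38}(3) (1991) 620--650
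\bibitem{vg} Van Gelder, A.: The alternating fixpoint of logic programs with negation. J. Comput. Syst. Sci. \textbf{47}(1) (1993) 185--221
\bibitem{ch} Chatterjee, K., Henzinger, M.: Efficient and dynamic algorithms for alternating B\"uchi games and maximal end-component decomposition. J. ACM \textbf{61}(3) (2014)
\bibitem{buchi} B\"uchi, J.R.: Weak second-order arithmetic and finite automata. Z. Math. Logik Grundlagen Math. \textbf{6} (1960) 66--92
\bibitem{split} Lifschitz, V., Turner, H.: Splitting a logic program. In: ICLP (1994) 23--37
\bibitem{signed} Turner, H.: Signed logic programs. In: ILPS (1994) 61--75
\end{thebibliography}

\appendix

\section{Details on the translations}\label{app:trans}

\subsection{The labels}\label{app:labels}

For $Y\in\{0,1\}^3$, with indices modulo $3$, let
\[
x(Y)[j]=\neg Y[j+1]\wedge Y[j+2],\qquad o(Y)=\bigvee_{j}\bigl(x(Y)[j]\wedge Y[j]\bigr).
\]
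A \emph{label} is a string of $4N$ bits. If $h=0$, only the all-zero label is allowed, and it is not accepting. Otherwise let $n_h=2\cdot6^h$. A label then has four fields, each padded with zeros to $N$ bits: a bit $\mu$, a counter $e\in[0,n_h]$, a list $Y_0,\dots,Y_{h-1}\in\{0,1\}^3$, and a string $\eta\in\{0,1\}^N$. It is \emph{accepting} if $\mu=1$ and $o(Y_0)=1$.

A labelling of $\sigma_0\cdots\sigma_t$ is \emph{valid} if it meets the conditions below. Conditions (V2)--(V4) apply when $\mu=1$. In that case we also require $e<n_h$, and we decode $e$ as a triple $(\ell,p,b)$ with $\ell=\ell_1\cdots\ell_h$.
\begin{enumerate}
\item[(V1)] The counter starts at $0$ and increases by one until it reaches $n_h$, where it stays. The bit $\mu$ is the same everywhere, and it is $1$ exactly if the last counter is $n_h-1$. If $\mu=0$, all $Y_d$ and $\eta$ are zero.
\item[(V2)] Consecutive positions have the same $Y_d$ if their leaves have the same prefix of length $d$. They have the same $\eta$ if their leaves are equal.
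\item[(V3)] $Y_d[\ell_{d+1}]=o(Y_{d+1})$ for $0\le d<h-1$.
\item[(V4)] Suppose that $b=x(Y_0)[\ell_1]\cdots x(Y_{h-1})[\ell_h]$, and let $\sigma$ be the letter at this position. If $p=0$, then $\eta=\sigma$. If $p=1$, then $\IP(\eta,\sigma)=Y_{h-1}[\ell_h]$.
\end{enumerate}
Validity is a conjunction of three tests, each decidable in time polynomial in $N$. The test $\pr{init}$ reads the first label and letter. The test $\pr{step}$, applied at every later position, reads its label, its letter and the previous label. The test $\pr{fin}$ reads the last label. A fourth test, $\pr{acc}$, says that a label is accepting.

\subsection{The program $P$}\label{app:P}

To \emph{time} a Datalog rule, prefix each of its atoms by $@_T$. The program $P$ has four layers.

The first layer contains timed stratified rules that derive $\pr{ok}$ exactly if $\pr{dom}$ is nonempty and $\pr{lt}$ is a strict linear order on it. They also define the first element, the last element and the successor relation. All these notions are first-order. The layer further contains
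\begin{align*}
\pr{now}&\leftarrow & @_T\,\pr{later}&\leftarrow @_{T-1}\,\pr{now}\\
@_T\,\pr{act}&\leftarrow @_T\,\pr{ok},\ \neg @_T\,\pr{later} & @_T\,\pr{later}&\leftarrow @_{T-1}\,\pr{later}.
\end{align*}

The second layer guesses a label in four unary predicates $l_1,\dots,l_4$:
\begin{align*}
@_T\,l_j(X)&\leftarrow @_T\,\pr{act},\ \pr{dom}(X),\ \neg @_T\,\bar l_j(X)\\
@_T\,\bar l_j(X)&\leftarrow @_T\,\pr{act},\ \pr{dom}(X),\ \neg @_T\,l_j(X).
\end{align*}

The third layer copies the previous label by $@_T\,l'_j(X)\leftarrow @_{T-1}\,l_j(X)$. Given a successor relation with its endpoints, every polynomial-time property is definable in stratified Datalog~\cite{dantsin}. The layer contains timed programs of this kind, relativized to $\pr{dom}$ and with fresh auxiliary predicates. They derive $\pr{init}$, $\pr{step}$, $\pr{fin}$ and $\pr{acc}$ from $l_j$, $l'_j$ and $\pr{in}$. The layer also contains
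\begin{align*}
@_T\,\pr{bad}&\leftarrow @_T\,\pr{act},\ T=0,\ \neg @_T\,\pr{init}\\
@_T\,\pr{bad}&\leftarrow @_T\,\pr{act},\ 0<T,\ \neg @_T\,\pr{step}\\
@_T\,\pr{bad}&\leftarrow @_T\,\pr{act},\ @_T\,\pr{now},\ \neg @_T\,\pr{fin}\\
\pr{yes}&\leftarrow\pr{act},\ \pr{acc}.
\end{align*}

The fourth layer is the odd loop $@_T\,\pr{fail}\leftarrow @_T\,\pr{bad},\ \neg @_T\,\pr{fail}$.

\subsection{The local program $\Pi$}\label{app:Pi}

Take a rule of $Q$ and an instance $r$ of it in which only the data variables are replaced by constants. Let $a$ be its head atom. Given interpretations $X$ and $\Delta$, say that $r$ \emph{fires at $i$} if some assignment to its time variables makes its head $(a,i)$, its positive body formulas true in $X$, and its negative ones true in $\Delta$.

Describe $X$, $\Delta$ and $i$ by a word of length $n+1$. Its $j$-th letter has a bit for $j=t$, a \emph{mark} for $j=i$, and one bit for each occurrence of an atom $a'$ in the body. The last kind of bit says that
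\begin{itemize}
\item $a'\in I_j\cup B$, for an extensional occurrence;
\item $(a',j)\in X$, for an intensional occurrence in a positive formula;
\item $(a',j)\notin\Delta$, for an intensional occurrence in a negative formula.
\end{itemize}

Firing is expressed by a first-order sentence over such words with order. To obtain it, translate formulas inductively, keeping variables for the current time point and for the endpoints of $J$. This is possible because all offsets and window lengths are fixed numbers. By~\cite{buchi}, a finite automaton recognizes the models of the sentence. The automaton depends on the rule of $Q$, but not on the instance $r$. By the polarity conditions, its language is \emph{upward closed}: changing the bit of an intensional occurrence from $0$ to $1$ preserves acceptance.

Call a letter $\omega$ \emph{admissible at $j$} if its extensional bits and its bit for $j=t$ are correct. Its \emph{guard} $\gamma_j(\omega)$ has one literal for each intensional occurrence $a'$ with bit $1$. The literal is $(a',j)$ for a positive formula and $\mathtt{not}\,(a',j)$ for a negative one.

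For each instance $r$, automaton state $\kappa$ and time point $j$, add atoms $\pr{fw}_r(\kappa,j)$ and $\pr{bw}_r(\kappa,j)$ at $j$. For each transition from $\kappa$ to $\kappa'$ on a letter $\omega$ admissible at $j$, the program $\Pi$ contains
\begin{align*}
\pr{fw}_r(\kappa',j)&\leftarrow\pr{fw}_r(\kappa,j-1),\ \gamma_j(\omega)&&\text{if $\omega$ is unmarked,}\\
\pr{bw}_r(\kappa,j)&\leftarrow\gamma_j(\omega),\ \pr{bw}_r(\kappa',j+1)&&\text{if $\omega$ is unmarked,}\\
(a,j)&\leftarrow\pr{fw}_r(\kappa,j-1),\ \gamma_j(\omega),\ \pr{bw}_r(\kappa',j+1)&&\text{if $\omega$ is marked.}
\end{align*}
Here $\pr{fw}_r(\kappa,-1)$ is the truth value of ``$\kappa$ is initial'', and $\pr{bw}_r(\kappa',n+1)$ that of ``$\kappa'$ is final''. True values are omitted, and rules with a false value are dropped.

\section{Proofs}\label{app:proofs}

\subsection{Statement and Proof of Lemma 1}

The following is the fixed-point property of the process in~\cite{bw}.

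\begin{lemma}\label{lem:fix}
For all $g_0,g_1,g_2:\{0,1\}\to\{0,1\}$, exactly one $Y\in\{0,1\}^3$ satisfies $Y[j]=g_j(x(Y)[j])$ for $j=0,1,2$. It has $o(Y)=f(g_0,g_1,g_2)$.
\end{lemma}

The bits $x(Y)[j]$ and $x(Y)[j+1]$ require opposite values of $Y[j+2]$. So $x(Y)$ always has at most one $1$. Put $Y^*=(g_0(0),g_1(0),g_2(0))$.

Let $Y$ be a solution. If $x(Y)=000$, then $Y=Y^*$. If $x(Y)[j]=1$, then $Y$ and $Y^*$ agree at $j+1$ and $j+2$, so $x(Y^*)[j]=1$. In both cases $x(Y)=x(Y^*)$. Hence the only candidate is given by $Y[j]=g_j(x(Y^*)[j])$.

This candidate equals $Y^*$ if $x(Y^*)=000$, and it agrees with $Y^*$ at $j+1$ and $j+2$ if $x(Y^*)[j]=1$. So $x(Y)=x(Y^*)$ again, and $Y$ is a solution. Finally, $o(Y)=\bigvee_j(x(Y^*)[j]\wedge g_j(1))=f(g_0,g_1,g_2)$. \qed

\subsection{Proof of Proposition~\ref{prop:P}}

\paragraph{The tree has one solution.}
Let $v$ be an internal node and $b$ an address for it. Assign a triple $Y_u$ to each internal node $u$ in the subtree of $v$. The assignment selects the addresses $b(v)=b$ and $b(uj)=b(u)\,x(Y_u)[j]$. Call it a \emph{solution for $(v,b)$} if, for all $u$ and $j$,
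\[
Y_u[j]=\begin{cases}o(Y_{uj})&\text{if $uj$ is internal,}\\ z_{uj,\,b(uj)}&\text{if $uj$ is a leaf.}\end{cases}
\]
We show by induction on the height of $v$ that there is exactly one solution, and that it has $o(Y_v)=\val(v,b)$.

Put $g_j(x)=\val(vj,bx)$, and fix $Y_v$. If the children of $v$ are internal, the induction hypothesis gives exactly one solution below each $vj$ at its selected address, and $o(Y_{vj})=g_j(x(Y_v)[j])$. If they are leaves, then $z_{vj,b(vj)}=g_j(x(Y_v)[j])$. In both cases the conditions at $v$ say $Y_v[j]=g_j(x(Y_v)[j])$. Lemma~\ref{lem:fix} completes the induction.

\paragraph{Every word has one valid labelling.}
This is immediate if $h=0$. If $h\ge1$ and the length is not $n_h$, then (V1) forces $\mu=0$ and determines all labels. In these cases no label is accepting.

Otherwise $\mu=1$, and the counters give the indexing of Definition~\ref{def:q}. The positions below a node form an interval. So (V2) says exactly that the remaining fields come from one triple $Y_u$ per internal node and one string $\eta_\ell$ per leaf.

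Condition (V3) is the solution condition for internal children. For each leaf $\ell$, condition (V4) applies at the two positions $(\ell,0,b(\ell))$ and $(\ell,1,b(\ell))$. At the first it determines $\eta_\ell$. At the second it is then the solution condition for $\ell$. Hence valid labellings correspond bijectively to solutions for the root. There is exactly one, and its last label is accepting exactly if $F_h(z)=1$.

\paragraph{The program has one answer stream.}
Evaluate the extensional atoms, the comparisons and the references to time $-1$ in the grounding of $P$. The result is an ordinary normal program over the pairs $(a,i)$, and $\Gamma$ is its Gelfond--Lifschitz operator. By the splitting theorem~\cite{split}, its stable models are obtained layer by layer.

The first layer is stratified. It derives $\pr{act}$ exactly at $0,\dots,t$ if $\pr{ok}$ holds, and nowhere otherwise. The second layer has one stable model for each labelling of the time points where $\pr{act}$ holds. The third layer is stratified and extends each of these in one way. The fourth layer removes the models that contain $\pr{bad}$ and leaves the others unchanged.

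If $\pr{ok}$ fails, nothing is guessed and $\pr{bad}$ is not derived, so there is one answer stream. If $\pr{ok}$ holds, identify $\pr{dom}$ with $\{1,\dots,N\}$ through the order. The answer streams then correspond to the valid labellings of $I_0\cdots I_t$, restricted to $\pr{dom}$. Again there is exactly one, and it contains $(\pr{yes},t)$ exactly if the last label is accepting. The syntactic claims can be read off Appendix~\ref{app:P}. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

The decision tree bound is as in~\cite{amp}; we include the argument for our variant. Call a function \emph{$d$-evasive} if an adversary can answer queries to its variables so that both values remain possible after fewer than $d$ distinct queries. Such a function has $D^{dt}\ge d$.

The function $f$ is $4$-evasive. Answer $1$ to every query $g_j(1)$. Answer $0$ to the first two queries of the form $g_j(0)$, and $1$ to the third. Suppose that at most three queries have been made.
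\begin{itemize}
\item If all of $g_0(0),g_1(0),g_2(0)$ were queried, they are not all equal. So $f$ equals some $g_j(1)$, which was not queried.
\item Otherwise set every $g_j(1)$ to $1$. Setting every $g_j(0)$ to $0$ gives $f=0$, and changing one unqueried $g_j(0)$ to $1$ gives $f=1$.
\end{itemize}

The function $F_0$ is a variable, so it is $1$-evasive. The function $F_h$ applies $f$ to six copies of $F_{h-1}$ on disjoint variables. Suppose that $F_{h-1}$ is $d$-evasive. Answer the first $d-1$ queries to each copy by its adversary. At the $d$-th query, obtain a value for that copy from the adversary of $f$. Then fix all variables of the copy, consistently with the earlier answers, so that it takes this value.

After fewer than $4d$ queries, at most three copies are fixed, and the others can independently take either value. So $F_h$ is $4d$-evasive. Hence $D^{dt}(F_h)\ge4^h$. Since $6^h\le2^{3h}\le2^{N/200}$, inequality~\eqref{eq:lift} gives the claim for large $N$. \qed

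\subsection{Proof of Proposition~\ref{prop:local}}

The program $\Pi$ of Appendix~\ref{app:Pi} is local and satisfies (a) and (b) by construction. The numbers of ground atoms and of instances $r$ are polynomial in $|\mathcal C|$, and the automata depend only on $Q$. So the width is at most $|\mathcal C|^c$ for some $c$ that depends only on $Q$.

For (c), let $\Delta'$ be a set of atoms of $\Pi$, and let $\Delta$ be the set of pairs $(a,i)$ in it. Only such pairs are negated in $\Pi$, so the reduct of $\Pi$ by $\Delta'$ depends only on $\Delta$.

Fix a set $X$ of pairs, and close it under the rules for $\pr{fw}_r$ and $\pr{bw}_r$ in this reduct. A rule of the third kind for $r$ now yields $(a,i)$ exactly if the automaton accepts a word of admissible letters, marked only at $i$, whose guards all hold. The guards hold exactly if the intensional bits of that word are at most those of the word describing $X$, $\Delta$ and $i$. By upward closure, such an accepted word exists exactly if $r$ fires at $i$.

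Thus every $\Delta$-closed set extends to a model of the reduct without gaining pairs. Conversely, the pairs in any model of the reduct form a $\Delta$-closed set. So the pairs in the least model of the reduct are exactly $\Gamma(\Delta)$. By induction, the alternating iterations from the empty set for $\Pi$ and for $Q$ agree on all pairs, and so do the well-founded models. \qed

\subsection{Proof of Proposition~\ref{prop:wf}}

\paragraph{States and steps.}
A \emph{state} makes some atoms true and some false, and leaves the others \emph{undecided}. A \emph{step} does one of the following.
\begin{enumerate}
\item[(S1)] It makes true an undecided atom that is the head of a rule whose body literals are all true.
\item[(S2)] It makes false a nonempty set $U$ of undecided atoms such that every rule with head in $U$ has a false body literal or a positive body atom in $U$.
\end{enumerate}
The well-founded model is the least fixpoint of the monotone operator that derives the heads of true bodies and falsifies the greatest unfounded set~\cite{vrs}. So every state reached by steps from the empty state is contained in the well-founded model. If no step applies to such a state, the operator adds nothing to it, since the undecided atoms of the greatest unfounded set would otherwise give a step (S2). The state is then the well-founded model.

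An interval is \emph{quiet} in a state if there is no applicable step that decides only atoms in the interval. Subintervals of quiet intervals are quiet. By locality, quietness depends only on the atoms in the interval and at the two adjacent time points.

\paragraph{Zones and bursts.}
Number the segments $0,\dots,k-1$. The \emph{zones of level $0$} are the segments. For $1\le s\le\lceil\log_2k\rceil$, the \emph{zones of level $s$} are the nonempty unions of the segments with numbers in $[\,j2^{s-1},(j+2)2^{s-1})$, for $j\ge0$. Any $2^{s-1}+1$ or fewer consecutive segments lie in a zone of level $s$. The whole timeline is a zone of the top level.

Given a sequence of steps, call a time point \emph{changed} if the sequence decides an atom there. A \emph{burst} is a maximal interval of changed time points.

\begin{lemma}\label{lem:burst}
Let $s\ge1$, and let all zones of level less than $s$ be quiet at the start of a sequence of steps. If a burst of the sequence meets exactly $m$ segments, then $m\ge2$ and $m-1\ge2^{s-2}$.
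\end{lemma}

\begin{proof}
Take the first step that decides an atom in the burst, and restrict it to the atoms in the burst. Rules with heads in the burst mention only atoms in it or at the two adjacent time points. No atom in the burst was decided earlier in the sequence, and no atom at the adjacent time points is decided anywhere in the sequence. So the restricted step was already applicable at the start.

Hence the burst lies in no zone of level $s-1$. For $s=1$ this gives $m\ge2$. For $s\ge2$ it gives $m>2^{s-2}+1$. \qed
\end{proof}

\paragraph{The protocol.}
A \emph{border atom} is an atom at the first or last time point of a segment. There are at most $2kw$ of them. Each party keeps the status of its own atoms and announces every border atom that it decides. These announcements cost $O(kw\log(kw))$ bits in total. Each party thus knows the status of all atoms in its rules. We use two subroutines.

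To \emph{settle}, the parties take turns. In its turn, a party applies steps inside its own segments as long as possible. They stop after two consecutive turns without announcements. All segments are then quiet. Apart from a constant, the cost of ending turns is charged to the announcements.

To \emph{test} a zone $Z$ of level $s\ge1$, in a state where all segments are quiet, the parties compute the \emph{supported} atoms. These are defined inductively. An undecided atom in $Z$ is supported if it is the head of a rule that has no false body literal and whose undecided positive body atoms in $Z$ are all supported. The parties take turns in closing their own parts under this definition and reporting the newly supported border atoms, until two consecutive turns report nothing. This costs $O(2^sw\log(kw))$ bits.

Let $U$ be the set of undecided atoms in $Z$ that are not supported. If $U$ is nonempty, it satisfies (S2). By induction, a set within $Z$ that satisfies (S2) contains no supported atom, so it is contained in $U$. No step (S1) applies, because all segments are quiet. Hence $Z$ is quiet if $U$ is empty. The test ends by making $U$ false and settling.

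The protocol first settles and \emph{flags} all zones of positive level. Then, while some zone is flagged, it does the following.
\begin{enumerate}
\item It takes the leftmost flagged zone of least level, removes its flag, and tests it.
\item For each border atom decided during this test, it flags all zones of positive level that contain the segment of that atom or an adjacent segment.
\end{enumerate}
Both parties know the flags. Flags are set again only when a border atom is decided, so the protocol terminates.

\paragraph{Correctness.}
We claim that all unflagged zones are quiet between iterations. This holds for the segments because of settling, and initially all other zones are flagged.

Apply Lemma~\ref{lem:burst} with $s=1$ to the steps of one test. Every burst meets at least two segments. So every segment in which an atom was decided contains a newly decided border atom. If a zone of positive level is unflagged after the iteration, nothing has therefore changed in it or next to it. Either it was unflagged before, and so quiet, or it was just tested with $U$ empty. In both cases it is quiet now.

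At termination the whole timeline is quiet, so the state is the well-founded model.

\paragraph{Cost.}
Fix $s\ge1$. There are $O(k/2^s)$ zones of level $s$, all flagged initially. We count how often such a zone goes from unflagged to flagged.

Start a new \emph{period} immediately before each iteration that tests a zone of level at least $s$. Before the first period no zone of level $s$ is unflagged. Within a period such a zone can lose its flag only at the very beginning, so it becomes flagged at most once. At the start of a period all zones of level less than $s$ are unflagged, hence quiet. So Lemma~\ref{lem:burst} applies to the steps of the period.

Consider a burst of the period that meets $m$ segments. The zones that it causes to be flagged meet these segments or the two adjacent ones. By Lemma~\ref{lem:burst}, the number of such zones of level $s$ is at most
\[
\frac{m+2}{2^{s-1}}+3\ \le\ \frac{8(m-1)}{2^s}+\frac{12(m-1)}{2^s}\ =\ \frac{20(m-1)}{2^s}.
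\]
The burst contains the last time points of $m-1$ segments, and an atom at each of them is decided in this period. There are at most $kw$ atoms at last time points of segments, and each is decided at most once. So the sum of $m-1$ over all bursts of all periods is at most $kw$.

There are therefore $O(kw/2^s)$ tests of level $s$, and together they cost $O(kw^2\log(kw))$ bits. Summing over the $\lceil\log_2k\rceil$ levels and adding the announcements gives the bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The program $P$ is given by Proposition~\ref{prop:P}. For the lower bounds, fix a large $N$ and a setting, both known to the two parties, and consider the words of length $2\cdot6^h$. Let the segment $(\ell,p)$ consist of the time points of the letters $\sigma_{\ell,p,b}$, together with the empty time points that follow them. The $k=2\cdot3^h$ segments belong alternately to Alice ($p=0$) and Bob ($p=1$). By Proposition~\ref{prop:hard}, computing $q_N$ requires $4^h$ bits.

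\paragraph{Part (i).}
Let $\Pi$ and $c$ be as in Proposition~\ref{prop:local}, and put $w=|\mathcal C|^c$. By (a) and (b), each party can construct the rules with heads in its segments. By (c) and Proposition~\ref{prop:wf}, Bob learns whether $(\pr{yes},t)$ is true, and he sends this bit. Hence
\begin{equation}\label{eq:final}
4^h\ \le\ O\bigl(3^h\,w^2\log^2(3^hw)\bigr).
\end{equation}
Either $w>4^h$, or the logarithm is $O(h)$ and $w^2=\Omega\bigl((4/3)^h/h^2\bigr)$. In both cases $w=2^{\Omega(N)}$. So $|\mathcal C|\ge2^{\varepsilon N}$ for some $\varepsilon>0$ that depends only on $Q$.

\paragraph{Part (ii).}
It suffices to compute one answer stream, since all of them give the value of $q_N$. We use the standard construction for signed programs~\cite{signed}. Process the strongly connected components $K$ of the dependency graph in topological order. Let $Q_K$ consist of the rules with head predicates in $K$. In $Q_K$, treat the predicates of earlier components as input predicates, with the values already chosen.

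Since $K$ is strongly connected and has no odd loop, all paths in $K$ from a fixed predicate to a given one have the same parity of negative arcs. This parity splits $K$ into parts $K^+$ and $K^-$ such that positive arcs stay within a part and negative arcs go between the parts. Use the same superscripts to restrict interpretations, and let $\Gamma$ be the operator of $Q_K$. Then $\Gamma(\Delta)^+$ depends only on $\Delta^-$, and $\Gamma(\Delta)^-$ depends only on $\Delta^+$.

Let $W$ be the least fixpoint of $\Gamma^2$ and let $V=\Gamma(W)$, so that $\Gamma(V)=W$. Choose $\Delta_K=W^+\cup V^-$. Then
\[
\Gamma(\Delta_K)^+=\Gamma(V)^+=W^+,\qquad\Gamma(\Delta_K)^-=\Gamma(W)^-=V^- ,
\]
so $\Delta_K$ is a fixpoint. Let $\Delta$ be the union of all the $\Delta_K$. By induction along the components, the least $\Delta$-closed set for $Q$ coincides with $\Delta_K$ on each $K$. So $\Delta$ is an answer stream of $Q$.

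The sets $W$ and $V$ are the true and the non-false pairs of the well-founded model of $Q_K$. Suppose that each party knows the earlier components on its own segments. By Propositions~\ref{prop:local} and~\ref{prop:wf}, it then learns $\Delta_K$ on its own segments. The number of components depends only on $Q$. So~\eqref{eq:final} holds again, with constants that depend on $Q$, and we conclude as before.

\paragraph{Part (iii).}
The parties simulate the passes in order, each keeping the streaming models of its own time points. When a pass leaves a segment, its owner sends the permanent parts of the last $m$ time points processed, or of all of them if there are fewer. The owner has either computed these or received them when the pass entered the segment.

Each message has at most $mA$ bits. At the end Bob sends the result. Hence $k\,R\,m\,A+1\ge4^h$, which gives $R\,m\,A=\Omega\bigl((4/3)^h\bigr)=2^{\Omega(N)}$. \qed

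\end{document}
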